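# Efficient and Minimax Optimal RL with Deterministic Transitions without Bellman Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic reinforcement learning (RL) with deterministic transitions, random initial states and random rewards. Mhammedi, Rakhlin and Okolo recently gave a polynomial-time algorithm for this problem under linear Bellman completeness. We show that completeness can be dropped. It suffices that the *optimal* $Q$-function be linear for each value of the unknown reward parameter. Our algorithm uses only an argmax oracle over actions and needs no bound on value function parameters. In the Bellman complete case it learns an $\varepsilon$-optimal policy from $\widetilde O(dH^2\min\{d,\log A\}/\varepsilon^2)$ episodes, where $d$ is the dimension, $H$ the horizon and $A$ the number of actions. This is optimal up to logarithms. We also show that exponentially many episodes are needed if linearity holds only near the true reward parameter, or if a single transition is random.

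## 1 Introduction

An RL algorithm for a large state space has to generalize across states, and the simplest way is to model value functions as linear in known features. The weakest such model is *realizability*, which asks only that the optimal function $Q^\star$ be linear. It suffices when transitions and rewards are both deterministic (Wen and Van Roy, 2017). With noisy rewards, no polynomial-time algorithm exists unless NP = RP, even if transitions remain deterministic (Kane et al., 2022).

**Linear Bellman completeness.** A common remedy is to assume that the Bellman backup of *every* linear function is linear. Under this assumption and deterministic transitions, Wu et al. (2025) gave an algorithm that relies on an optimization oracle over all state-action pairs. Mhammedi, Rakhlin and Okolo (2026), henceforth MRO, needed only maximization over actions at a given state. Fan (2026) then allowed random transitions, at a cost polynomial in a bound $B$ on value function parameters. MRO assume no such bound, so their theorem is not a special case of Fan's.

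**The challenge of noisy rewards.** Completeness constrains many functions that are not the value of any task, and adding one feature can destroy it. With deterministic transitions it is imposed only to cope with reward noise. This suggests a question:

> *With deterministic transitions, is a realizability condition on optimal values enough to learn efficiently from noisy rewards, and at the optimal rate?*

**Our setting and contributions.** We answer yes. As in MRO, the mean reward is linear in an unknown parameter. We assume that $Q^\star$ is linear whichever value this parameter takes, and call this *all-reward realizability*. Completeness implies it. Conversely, it can hold in dimension two when no finite-dimensional features are complete (Proposition 2.4).

Theorem 4.3 gives an efficient algorithm under this weaker assumption. Its leading term depends on the dimension of the reward class, and not on that of the value features. The table compares the bounds on Bellman complete instances, omitting logarithms.

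| Work | Structure used | Further requirement | Episodes |
|---|---|---|---|
| Wu et al. | completeness | oracle over all state-action pairs | $d^4H^3/\varepsilon^2$ |
| MRO | completeness | none | polynomial; at least $d^7H^9/\varepsilon^2$ as tuned |
| Fan (allows random transitions) | completeness | bound $B$, finite $A$ | $B^{10}d^{17}H^{13}/\varepsilon^2$ |
| This paper | all-reward realizability | none | $dH^2\min\{d,\log A\}/\varepsilon^2$ |

Theorem 4.5 shows that our rate is optimal. Our upper bound does not cover random transitions, and Theorem 4.6 shows that no polynomial bound under our assumption can.

**Organization.** Section 2 states the assumptions, Section 3 explains the approach, and Section 4 gives the algorithm and results. Further related work and all proofs are in the appendix.

## 2 Preliminaries

The MDP has state spaces $\mathcal X_1,\dots,\mathcal X_{H+1}$ and an action set $\mathcal A$ of size $A\in[2,\infty]$. Each episode starts from an independent draw $x_1\sim P_0$ and evolves as $x_{h+1}=f_h(x_h,a_h)$. The reward $r_h\in[0,1]$ is drawn independently from a law depending on $(h,x_h,a_h)$. The learner does not know $P_0$, the maps $f_h$ or the sets $\mathcal X_h$. It can evaluate features at states it has visited. Policies are deterministic, and all maps are measurable.

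**Assumption 2.1 (Linear rewards).** *There are known functions $b_h(x,a)\in\mathbb R$ and $\psi_h(x,a)\in\mathbb R^k$ with $\|\psi_h(x,a)\|\le1$. Write $r_h^w=b_h+\psi_h^\top w$. The mean reward is $r_h^{w^\star}$ for an unknown $w^\star$ with $\|w^\star\|\le R$, where $R\ge1$ is known.*

Let $Q_h^\star(\cdot,\cdot;w)$ and $V_h^\star(\cdot;w)$ be the optimal values for the rewards $r^w$. We omit $w$ when $w=w^\star$.

**Assumption 2.2 (All-reward realizability).** *There are known features $\phi_h(x,a)\in\mathbb R^d$ such that, for every $w\in\mathbb R^k$ and $h\in[H]$, some $\theta_h(w)\in\mathbb R^d$ satisfies*
$$Q_h^\star(x,a;w)=\phi_h(x,a)^\top\theta_h(w)\qquad\text{for all }(x,a)\in\mathcal X_h\times\mathcal A.$$

The map $w\mapsto\theta_h(w)$ is unknown and in general nonlinear. Adding coordinates to $\phi_h$ preserves the assumption. If $b\equiv0$, positive homogeneity shows that it need only hold for $w$ in some ball around the origin.

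**Definition 2.3 (The Bellman complete setting of MRO).** *Here $\|\phi_h(x,a)\|\le 1$, and the mean reward at layer $h$ is $\phi_h^\top w_h^\star$ with $\|w_h^\star\|\le\sqrt d$. For every $h<H$ and $\theta\in\mathbb R^d$, the function $(x,a)\mapsto\max_{a'}\phi_{h+1}(f_h(x,a),a')^\top\theta$ is linear in $\phi_h$.*

MRO state the last condition for functions bounded by one, which is equivalent by scaling.

**Proposition 2.4.**

1. *Definition 2.3 implies Assumptions 2.1 and 2.2, with the same $\phi$, $b\equiv0$, $\psi_h=e_h\otimes\phi_h$, $k=dH$ and $R=\sqrt{dH}$.*
2. *There is an MDP with $H=3$ and $A=2$ that satisfies Assumptions 2.1 and 2.2 with $k=1$ and $d=2$. No finite-dimensional features make this MDP Bellman complete with linear rewards, and none make $Q^\pi$ linear for all policies $\pi$.*

**Boundedness assumptions.** We bound neither $\phi_h$ nor $\theta_h(w)$. The radius $R$ enters only through logarithms.

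**Action argmax oracle.** Given $(h,x,\theta)$, the oracle returns a maximizer of $\phi_h(x,a)^\top\theta$, with ties broken by a fixed rule. For finite $\mathcal A$ it is implemented by enumeration. Like MRO, we count exact arithmetic operations.

**Goal.** A policy $\hat\pi$ is $\varepsilon$-optimal if $\mathbb E[V_1^\star(x_1)-V_1^{\hat\pi}(x_1)]\le\varepsilon$. We want to find one with probability at least $1-\delta$.

**Additional notation.** For a trajectory $\tau=(x_h,a_h)_{h\le H}$, let
$$\Psi(\tau)=\sum_h\psi_h(x_h,a_h),\qquad \Delta(\tau)=V_1^\star(x_1)-\sum_h r_h^{w^\star}(x_h,a_h)\in[0,H].$$
We call $\tau$ *$w$-optimal* if it maximizes $\sum_hr^w_h$ among trajectories with the same initial state. Put $q=\min\{k,H\log A\}$ and $u\wedge v=\min\{u,v\}$.

Let $\kappa$ be a known integer such that the layers split into groups of size at most $\kappa$, with the reward features of different groups supported on disjoint coordinates. The choice $\kappa=H$ is always valid. In Proposition 2.4(1) we can take $\kappa=1$.

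## 3 Algorithmic Framework and Challenges

We follow Wu et al. and MRO in separating reward estimation from planning, so that the planner sees only noiseless rewards $r^w$. Two difficulties remain.

**Planning without completeness.** MRO plan by fitted $Q$-iteration. Its targets come from next-layer estimates that may be wrong outside the explored subspace. Completeness makes these targets linear regardless. Without it, one wrong target can corrupt the whole fit.

We therefore store a transition only if *every* action at its successor has a feature in the explored subspace. Its target then equals $Q^\star_h(x,a;w)$ exactly. The storage rule does not mention $w$, so at most $dH$ stored transitions serve all reward parameters at once.

**Estimating rewards at the optimal rate.** Such a planner can run Thompson sampling over trajectories. The usual analysis inflates the perturbation by $\sqrt k$, because the data are chosen using the noise that enters the estimate. This costs a factor $k$ in sample complexity. We avoid it by working in epochs and never reading an epoch's rewards before it ends.

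We measure estimation error by its effect on optimal values. Fix a $w^\star$-optimal trajectory $\tau_x^\star$ from each $x\in\mathcal X_1$, and define
$$D_x(z)=\max_{\tau\text{ from }x}\big\{\langle\Psi(\tau)-\Psi(\tau_x^\star),z\rangle-\Delta(\tau)\big\},\qquad G_x(z)=\max\{D_x(z),D_x(-z)\}.\tag{1}$$
The maximizers in $D_x(z)$ are exactly the $(w^\star+z)$-optimal trajectories. Both functions are convex, and $0\le D_x(z)\le G_x(z)\le2H\|z\|$. We show that each epoch halves the error $G_x(2(\hat w-w^\star))$, up to a term controlled by the trajectories actually played. No policy cover is needed.

## 4 An Efficient Algorithm

**The Plan subroutine.** At each layer we keep a list of *anchors* $(x,a,x')$ with $x'=f_h(x,a)$. The lists start empty and persist across all calls. Let $\mathcal S_h$ be the span of the anchors' features $\phi_h(x,a)$. A state $x\in\mathcal X_h$ is *covered* if $\phi_h(x,a)\in\mathcal S_h$ for every $a$. We set $\phi_{H+1}\equiv0$, so terminal states are covered.

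To test a state, call the oracle on $\pm v$ for each $v$ in a basis of $\mathcal S_h^\perp$. Either some returned action has a feature outside $\mathcal S_h$, or all the maxima are zero and the state is covered.

> **Algorithm 1: Plan$(w)$.** Plays one episode.
> 1. Set $\hat\theta_{H+1}=0$. For $h=H,\dots,1$, let $\hat\theta_h$ be the minimum-norm solution of
> $$\phi_h(x,a)^\top\theta=r_h^w(x,a)+\max_{a'}\phi_{h+1}(x',a')^\top\hat\theta_{h+1}\quad\text{for all layer-}h\text{ anchors }(x,a,x').$$
> 2. At a covered state, play the oracle's action for $\hat\theta_h$. At an uncovered state, play the first action found by the test whose feature is outside $\mathcal S_h$.
> 3. If some state was uncovered, declare a *miss*. For the last such layer $h$, add the anchor $(x_h,a_h,x_{h+1})$.

**Lemma 4.1 (Guarantee of Plan).** *Under Assumption 2.2, any sequence of calls to Plan, with arbitrary parameters, has at most $dH$ misses in total. A call Plan$(w)$ without a miss produces a $w$-optimal trajectory. Each call uses $O(dH)$ oracle calls and $\mathrm{poly}(d,k,H)$ arithmetic operations.*

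**Phase I: Reward estimation.** For a budget of $T$ episodes, set
$$L=\lceil\log_2(16RH^2T^2/\delta)\rceil,\qquad\sigma=60\sqrt{2L},\qquad n_j=2^{\lfloor(j-1)/L\rfloor}.\tag{2}$$

> **Algorithm 2: EstimateReward$(T,\delta)$.** Set $\hat w_0=0$. For epochs $j=1,2,\dots$:
> 1. Reset $\Lambda\leftarrow R^{-2}I$ and $y\leftarrow0$.
> 2. Repeat $n_j$ times: draw $g\sim\mathcal N(0,\Lambda^{-1})$ and run Plan$(\hat w_{j-1}+\sigma g)$. From the resulting episode, add $\sum_h\psi_h\psi_h^\top$ to $\Lambda$ and $\sum_h\psi_hr_h$ to $y$.
> 3. Set $\Sigma_j=\Lambda$ and $\hat w_j=\Sigma_j^{-1}y$.
>
> Stop after $T$ episodes and return the estimate $\hat w$ of the last completed epoch.

**Lemma 4.2 (Guarantee of EstimateReward).** *Suppose Assumptions 2.1 and 2.2 hold. Let $\tau_1,\dots,\tau_T$ be the trajectories played, and put*
$$\Gamma(T)=L^3\sqrt{\kappa k(q+L)T}+LdH^2+L^4kH.$$
*For a universal constant $C$, with probability at least $1-\delta/2$,*
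$$\sum_{t\le T}\Delta(\tau_t)\le C\,\Gamma(T)\qquad\text{and}\qquad\mathbb E_{x\sim P_0}\big[G_x(2(\hat w-w^\star))\wedge H\big]\le\frac{C\,\Gamma(T)}{T}.$$

**Phase II: Policy optimization.** It remains to make misses rare for the final estimate.

> **Algorithm 3: PolicyOpt$(\hat w)$.** Run Plan$(\hat w)$ until $N=\lceil(2H/\varepsilon)\log(2(dH+1)/\delta)\rceil$ consecutive episodes have no miss. Return the policy $\hat\pi$ that plays the oracle's action for the current $\hat\theta_h$ at every state.

**Theorem 4.3 (End-to-end guarantee).** *Let $\varepsilon,\delta\in(0,1)$, and suppose Assumptions 2.1 and 2.2 hold. Run Algorithm 2 with the least $T$ for which $C\,\Gamma(T)/T\le\varepsilon/4$, and then run Algorithm 3. With probability at least $1-\delta$, the output is $\varepsilon$-optimal. The total number of episodes is*
$$\widetilde O\left(\frac{\kappa k\min\{k,H\log A\}}{\varepsilon^2}+\frac{(dH+k)H}{\varepsilon}\right),$$
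*where $\widetilde O$ hides powers of $\log(dkHR/(\varepsilon\delta))$. Each episode takes $O(dH)$ oracle calls and $\mathrm{poly}(d,k,H)$ arithmetic operations.*

Substituting $k=dH$ and $\kappa=1$ in Theorem 4.3 and Lemma 4.2 gives the following.

**Corollary 4.4.** *In the setting of Definition 2.3, $\widetilde O(dH^2\min\{d,\log A\}/\varepsilon^2)$ episodes suffice. With high probability, Algorithm 2 has regret $\widetilde O\big(H\sqrt{d\min\{d,\log A\}\,T}+dH^2\big)$.*

**Lower bounds.** The first lower bound concerns the rate and the second concerns the assumptions. Both allow unlimited computation.

**Theorem 4.5 (Optimality).** *Let $d\ge3$, $H\ge8$ and $\varepsilon\le1/2$. To return an $\varepsilon$-optimal policy with probability $7/8$ on every instance, a learner needs:*

1. *$\Omega(dH^2\min\{d,\log A\}/\varepsilon^2)$ episodes in the setting of Definition 2.3;*
2. *$\Omega(dH^2/\varepsilon)$ episodes under Assumptions 2.1 and 2.2, even if $\psi\equiv0$, so that the mean reward is known.*

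**Theorem 4.6 (Limits of the assumptions).** *Let $d$ and $H$ exceed a universal constant, with $H\le e^{d/300}$. Finding a $0.2$-optimal policy with probability $1/2$ requires $2^{\Omega(\min\{d,H\})}$ episodes under either of the following relaxations:*

1. *Assumption 2.2 is required only for $\|w-w^\star\|\le1/16$, where $k=d$ and $\|w^\star\|=1$.*
2. *Both assumptions hold with $k=1$, but the transition into the last reward layer is random.*

**Remark 4.7 (Nonlinear value classes).** Suppose instead that $Q_h^\star(\cdot,\cdot;w)\in\mathcal F_h$ for all $w$. Say that a set of state-action pairs *determines* $(x,a)$ if any two members of $\mathcal F_h$ that agree on the set also agree at $(x,a)$. Let $d$ bound the length of any sequence in which no pair is determined by its predecessors. This is the eluder dimension used by Wen and Van Roy.

In Algorithm 1, replace "$\phi_h(x,a)\in\mathcal S_h$" by "the anchors determine $(x,a)$", and replace the linear solve by interpolation in $\mathcal F_h$. The proof of Lemma 4.1 carries over, since $Q_h^\star(\cdot,\cdot;w)$ is always an interpolant. The remaining proofs use $\phi$ only through that lemma. Hence the episode bound of Theorem 4.3 still holds, given oracles for interpolation, maximization and the coverage test. It involves no covering number of $\mathcal F_h$.

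# Appendix

# Part I. Additional Related Work

## A Related Works

**Deterministic dynamics.** Charging each mistake to a new independent direction goes back to Wen and Van Roy (2017), who treat one noiseless reward. Du et al. (2020) allow noise, given a suboptimality gap and a fixed initial state. Ke et al. (2026) obtain regret $\widetilde O(dH^3\sqrt T)$ when $Q^\pi$ is linear, with bounded parameters, for every policy. They also store only the last uncovered step of an episode. Algorithm 1 is an exact form of that rule, and our observation is that the stored transitions remain valid for every reward parameter.

**Bellman completeness.** Golowich and Moitra (2024) handle random transitions with a constant number of actions, and Fan (2026) handles any finite number. Both bound the value parameters. Wu et al. (2025) perturb an estimated reward parameter as we do, and obtain regret $\widetilde O(d^2H^{3/2}\sqrt T+d^{5/2}H^{5/2})$. The entry for MRO in our table counts only their feature mean estimates. There are at least $d$ of these per layer, each using at least order $d^6H^8/\varepsilon^2$ episodes.

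**Exploration via randomization.** Algorithm 2 is a variant of linear Thompson sampling (Agrawal and Goyal, 2013). Abeille and Lazaric (2017) analyzed that method through convexity of the optimal value. Splitting samples to recover fixed-design concentration is due to Auer (2002), and the determinant argument in Lemma C.2 is standard (Abbasi-Yadkori et al., 2011). The recent preprint arXiv:2612.40460 attains minimax regret by randomized sampling for bandits with a fixed action set. Here the available trajectories vary with the initial state and the planner sometimes fails, so we give a full analysis.

**Lower bounds.** Theorem 4.5 uses the standard hypercube and search arguments. Theorem 4.6 adapts the nearly orthogonal constructions of Weisz et al. (2021) and Wang et al. (2021), which concern a single reward.

# Part II. Proofs

## B Guarantee of Plan (Lemma 4.1)

Each miss adds an anchor whose feature lies outside $\mathcal S_h$. So the anchor features in a layer are linearly independent, the systems in Step 1 are solvable, and there are at most $dH$ misses.

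The successor of a new anchor is covered, because we chose the last uncovered layer. It stays covered because the spans only grow.

Fix a call with parameter $w$. We show by backward induction that
$$\phi_h(x,a)^\top\hat\theta_h=Q_h^\star(x,a;w)\quad\text{whenever }\phi_h(x,a)\in\mathcal S_h.\tag{3}$$
Both sides vanish at $h=H+1$. Assume (3) at layer $h+1$, and let $(x,a,x')$ be a layer-$h$ anchor. Since $x'$ is covered, the anchor's target is
$$r_h^w(x,a)+V_{h+1}^\star(x';w)=Q_h^\star(x,a;w)=\phi_h(x,a)^\top\theta_h(w).$$
Thus $\hat\theta_h-\theta_h(w)\perp\mathcal S_h$, which is (3).

In an episode without a miss, every action therefore maximizes $Q_h^\star(x_h,\cdot\,;w)$, so the trajectory is $w$-optimal. Step 1 makes at most $dH$ oracle calls, and Step 2 makes at most $(2d+1)H$. ∎

## C Guarantee of EstimateReward (Lemma 4.2)

We first compare a perturbation with its negative. Adding the two identities cancels the inner product of the perturbation with the unknown vector $\Psi(\tau_x^\star)$.

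**Lemma C.1 (Opposite perturbations).** *Let $\xi,v\in\mathbb R^k$, and let $\tau^\pm$ be $(w^\star+\xi\pm v)$-optimal trajectories from $x$. Put $u=|\langle\Psi(\tau^+),v\rangle|+|\langle\Psi(\tau^-),v\rangle|$. Then*
$$\Delta(\tau^+)\le2G_x(2\xi)+2u,\qquad G_x(v/3)\le\tfrac12G_x(2\xi)+\tfrac13u.$$

**Proof.** Write $p^\pm=\Psi(\tau^\pm)-\Psi(\tau_x^\star)$ and $\Delta^\pm=\Delta(\tau^\pm)$. By (1),
$$D_x(\xi\pm v)=\langle p^\pm,\xi\pm v\rangle-\Delta^\pm,\qquad\langle p^\pm,\xi\rangle\le\tfrac12\big(D_x(2\xi)+\Delta^\pm\big).$$
Adding over the two signs and using $\langle p^+-p^-,v\rangle\le u$ gives
$$D_x(\xi+v)+D_x(\xi-v)+\tfrac12(\Delta^++\Delta^-)\le G_x(2\xi)+u.$$
Every term on the left is nonnegative. This gives the first claim, and also $D_x(\xi\pm v)\le G_x(2\xi)+u$. Next,
$$\pm v/3=\tfrac13(\xi\pm v)+\tfrac16(-2\xi)+\tfrac12\cdot0.$$
Convexity and $D_x(0)=0$ yield $D_x(\pm v/3)\le\frac13(G_x(2\xi)+u)+\frac16G_x(2\xi)$. ∎

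Let episode $t$ belong to epoch $j$, and let $\Lambda_t$ be the matrix $\Lambda$ just before it. For any $x$ and $g$, consider running Plan$(\hat w_{j-1}+\sigma g)$ from $x$, with the anchors held before episode $t$. If this produces a trajectory $\tau$ without a miss, set $U_t(x,g)=\sigma|\langle\Psi(\tau),g\rangle|$. Otherwise set $U_t(x,g)=\infty$. Define
$$u_t=\mathbb E_{x\sim P_0,\ g\sim\mathcal N(0,\Lambda_t^{-1})}[U_t(x,g)\wedge H],\qquad Y_j=\sum_{t\in\text{epoch }j}u_t,\qquad Y=\sum_{t\le T}u_t.$$
Let $e_j(x)=G_x(2(\hat w_j-w^\star))$. By Lemmas 4.1 and C.1, for all $x$ and $g$,
$$\Delta(\tau)\le2e_{j-1}(x)+2U_t(x,g)+2U_t(x,-g),\tag{4}$$
$$G_x(\sigma g/3)\le\tfrac12e_{j-1}(x)+U_t(x,g)+U_t(x,-g).\tag{5}$$
Both inequalities are trivial if either sign leads to a miss. We will repeatedly use $e^{-L}\le2^{-L}\le\delta/(16RH^2T^2)$.

**Lemma C.2 (Total cost of the perturbations).** *With probability at least $1-\delta/4$, we have $Y=O(\Gamma(T)/L)$.*

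**Proof.** Let $x^t$ and $g_t$ be the draws in episode $t$, and let $Z_t=U_t(x^t,g_t)\wedge H$. Its conditional mean given the past is $u_t$. By Lemma G.2, $Y\le2\sum_tZ_t+2HL$ except with probability $e^{-L}$.

*Step 1: One episode.* Put $\beta=\sqrt{2q}+\sqrt{2L}$. We claim that, except with probability $2e^{-L}$,
$$|\langle\Psi(\tau_t),g_t\rangle|\le\beta\|\Psi(\tau_t)\|_{\Lambda_t^{-1}}.\tag{6}$$
If $q=k$, use Cauchy–Schwarz and $\mathbb P[\|g_t\|_{\Lambda_t}>\sqrt k+\sqrt{2L}]\le e^{-L}$. If $q=H\log A$, condition on the past and on $x^t$. There are at most $e^q$ trajectories from $x^t$, and each violates (6) with probability at most $2e^{-\beta^2/2}\le2e^{-q-L}$.

*Step 2: Summing the norms.* Let $z_h=\Lambda_t^{-1/2}\psi_h(x_h,a_h)$ along $\tau_t$, and let $\rho_t=\sum_h\|z_h\|^2$. The matrix $\Lambda_t$ is block diagonal with respect to the groups of layers. So vectors $z_h$ from different groups are orthogonal, and
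$$\|\Psi(\tau_t)\|^2_{\Lambda_t^{-1}}\le\kappa\rho_t.$$
Episode $t$ multiplies $\det\Lambda$ by $\det(I+\sum_hz_hz_h^\top)\ge1+\rho_t$. Over one epoch the determinant grows by a factor of at most $(1+R^2HT)^k\le2^{2kL}$. At most $L^2$ epochs are started, and $\rho\wedge1\le\log_2(1+\rho)$. Hence
$$\sum_{t\le T}(\rho_t\wedge1)\le2kL^3.$$

*Step 3: Combining.* Bound $Z_t$ by $H$ on the at most $dH$ misses and on the at most $2kL^3$ episodes with $\rho_t>1$. On the other episodes use (6) and Cauchy–Schwarz. This gives
$$\sum_tZ_t\le dH^2+2kHL^3+\sigma\beta\sqrt{2\kappa kL^3T}=O(\Gamma(T)/L).$$
The total failure probability is at most $(2T+1)e^{-L}\le\delta/4$. ∎

**Lemma C.3 (Each epoch halves the error).** *Let $v_j=(e_j-\frac12e_{j-1})_+$. With probability at least $1-\delta/16$, every completed epoch $j$ satisfies*
$$\mathbb E_{x\sim P_0}[v_j(x)\wedge H]\le4Y_j/n_j+H/T.$$

**Proof.** Let $\omega_j(x)$ be the smallest median of $G_x(\sigma g/3)$ for $g\sim\mathcal N(0,\Sigma_j^{-1})$.

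*Step 1: The median bounds the new error.* Condition on everything before epoch $j$. Condition also on the initial states and the standard Gaussian vectors $\Lambda_t^{1/2}g_t$ drawn during the epoch. Plan never reads observed rewards, so this fixes all trajectories of the epoch, as well as $\Sigma_j$ and $\omega_j$. The epoch's reward noises $\eta_i\in[-1,1]$ remain independent and centered, and
$$\hat w_j-w^\star=\Sigma_j^{-1}\Big(\sum_i\psi_i\eta_i-R^{-2}w^\star\Big),$$
where $i$ ranges over the steps of the epoch.

Fix $x$. The set $K=\{z:G_x(\sigma z/3)\le\omega_j(x)\}$ is closed, symmetric and convex, and has $\mathcal N(0,\Sigma_j^{-1})$-measure at least $1/2$. By Lemma G.1, except with probability $e^{-L}$,
$$\hat w_j-w^\star\in10\sqrt{2L}\,K=(\sigma/6)K,\qquad\text{that is,}\qquad e_j(x)\le\omega_j(x).$$
Now apply Fubini's theorem, Markov's inequality and a union bound over at most $T$ epochs. Except with probability $T^2e^{-L}\le\delta/16$,
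$$P_0\{x:e_j(x)>\omega_j(x)\}\le1/T\quad\text{for every completed }j.\tag{7}$$

*Step 2: The perturbations bound the median.* Fix the entire run, a state $x$, and an episode $t$ of epoch $j$. The symmetric convex set $\{z:G_x(\sigma z/3)<\omega_j(x)\}$ has $\mathcal N(0,\Sigma_j^{-1})$-measure at most $1/2$. Since $\Lambda_t\preceq\Sigma_j$, Anderson's inequality gives the same bound under $\mathcal N(0,\Lambda_t^{-1})$.

So by (5), a fresh $g\sim\mathcal N(0,\Lambda_t^{-1})$ satisfies
$$\omega_j(x)-\tfrac12e_{j-1}(x)\le U_t(x,g)+U_t(x,-g)$$
with probability at least $1/2$. Truncating at $H$ and using the symmetry of $g$, we get
$$\big(\omega_j(x)-\tfrac12e_{j-1}(x)\big)_+\wedge H\le4\,\mathbb E_g[U_t(x,g)\wedge H].$$
Average over $x\sim P_0$ and over the $n_j$ episodes, and combine with (7). ∎

**Proof of Lemma 4.2.** If $T<L$, both claims are trivial, so assume $T\ge L$. Suppose the events of Lemmas C.2 and C.3 hold.

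*Step 1: Unrolling.* The estimate $\hat w_i$ minimizes the sum of $R^{-2}\|w\|^2$ and the squared residuals of its epoch. Comparing with $w^\star$ gives $\|\hat w_i\|\le R\sqrt{1+HT}$. Hence $e_i(x)\le12RH^2T\le2^L/T$ for every $i\ge0$.

Iterating $e_i\le\frac12e_{i-1}+v_i$ over $L$ epochs gives $e_j\le\sum_{i=j-L+1}^jv_i+1/T$ for each completed $j\ge L$. All these $i$ have $n_i\ge n_{j+1}/2$. By Lemma C.3,
$$\mathbb E_x[e_j(x)\wedge H]\le\frac8{n_{j+1}}\sum_{i=j-L+1}^jY_i+\frac{2LH}T.\tag{8}$$

*Step 2: The final estimate.* The last completed epoch $J$ has $J\ge L$, and $T\le\sum_{j\le J+1}n_j\le2Ln_{J+1}$. So the right side of (8) at $j=J$ is at most $(16LY+2LH)/T=O(\Gamma(T)/T)$.

*Step 3: Regret.* By (4) and $\Delta\le H$, an episode $t$ of epoch $j+1$ satisfies
$$\mathbb E[\Delta(\tau_t)\mid\text{past}]\le2\,\mathbb E_x[e_j(x)\wedge H]+4u_t.$$
The first $L$ epochs have one episode each and contribute at most $LH$. For later epochs apply (8), noting that each $Y_i$ appears for at most $L$ values of $j$. The conditional means therefore sum to at most $(16L+4)Y+5LH=O(\Gamma(T))$.

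Lemma G.2 transfers this bound to $\sum_t\Delta(\tau_t)$, except with probability $e^{-L}\le\delta/16$. The three failure probabilities sum to less than $\delta/2$. ∎

## D Proof of Theorem 4.3 (Main Guarantee)

During Algorithm 3, the anchor lists pass through at most $dH+1$ configurations. Each configuration lasts at most $N$ episodes, and within it Plan$(\hat w)$ executes a fixed policy.

Suppose a configuration has miss probability above $\varepsilon/(2H)$. Conditionally on reaching it, the algorithm stops there with probability at most
$$e^{-N\varepsilon/(2H)}\le\frac{\delta}{2(dH+1)}.$$
So with probability at least $1-\delta/2$, the final configuration has miss probability at most $\varepsilon/(2H)$.

Let $x$ be an initial state that causes no miss. From $x$, the output $\hat\pi$ follows the same trajectory $\tau$ as Plan$(\hat w)$, and $\tau$ is $\hat w$-optimal by Lemma 4.1. Lemma C.1 with $v=0$ gives $\Delta(\tau)\le2G_x(2(\hat w-w^\star))$. Together with Lemma 4.2, with probability at least $1-\delta$,
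$$\mathbb E[V_1^\star(x_1)-V_1^{\hat\pi}(x_1)]\le\frac{2C\,\Gamma(T)}T+H\cdot\frac\varepsilon{2H}\le\varepsilon.$$
The number of episodes is at most $T+(dH+1)N$. The definition of $\Gamma$ gives $T=\widetilde O(\kappa kq/\varepsilon^2+(dH+k)H/\varepsilon)$. Outside Plan, an episode needs only one Gaussian draw and linear algebra in dimension $k$. ∎

## E Proof of Proposition 2.4

**Part 1.** Write $w=(w_1,\dots,w_H)$, so that $r_h^w=\phi_h^\top w_h$. The function $Q_H^\star(\cdot,\cdot;w)=r_H^w$ is linear. If $Q_{h+1}^\star(\cdot,\cdot;w)$ is linear, then $Q_h^\star(\cdot,\cdot;w)$ is the sum of $r_h^w$ and the backup of a linear function, so it is linear too.

**Part 2.** The initial state $y$ is uniform on $[0,1]$, and both first actions leave it unchanged. The second action selects the interval $[0,y]$ or $[y,1]$. The third selects an endpoint $z$ of that interval. Let $\psi_3=z$, let $b$ and the other reward features vanish, and take $w^\star=1$.

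Let $\phi_h=(\ell,u)$ record the smallest and largest $z$ still attainable after the action. Then $Q_h^\star$ equals $wu$ for $w\ge0$ and $w\ell$ for $w<0$. So Assumption 2.2 holds.

Now take any Bellman complete features for which the true reward is linear. Their span at layer 3 contains $\pm z$, so their span at layer 2 contains $u$ and $\ell$. For each $t\in(0,1)$, the span at layer 1 then contains the backup of $tu+(t-1)\ell$, which is
$$\max\{ty,\ t+(t-1)y\}=ty+(t-y)_+.$$
These functions have distinct kinks, so they are linearly independent.

Finally, for each $t$ there is a policy that reaches $z=1$ when $y\le t$ and $z=0$ otherwise. Its function $Q_1^\pi$ is $\mathbf 1\{y\le t\}$. These functions are also linearly independent. ∎

## F Lower Bounds

**Proof of Theorem 4.5(1).** Let $s=\min\{d-1,\lfloor\log_2A\rfloor\}$ and $m=\lfloor d/(s+1)\rfloor$, so that $ms\ge d/4$. The state $i$ is uniform on $[m]$ and never changes. The actions are the vectors $a\in\{\pm1\}^s$, duplicated as needed. The features are $e_i\otimes(1,a)/\sqrt{s+1}$, padded with zeros.

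The reward at layer $h$ is Bernoulli with mean $\frac12+\alpha\langle a,\nu_{h,i}\rangle$. Here the $\nu_{h,i}\in\{\pm1\}^s$ are independent and uniform, and $\alpha=4\varepsilon/(sH)\le1/(4s)$. Every backup depends only on $i$ and is therefore linear. Also $\|w_h^\star\|^2=m(s+1)(\frac14+s\alpha^2)\le d$. So Definition 2.3 holds.

Flipping one sign of $\nu_{h,i}$ moves one reward mean by $2\alpha$, within $[\frac14,\frac34]$, and only in episodes that start at $i$. Over $n$ episodes the resulting KL divergence is at most $22\alpha^2n/m$. Suppose $n\le m/(44\alpha^2)$. By Pinsker's inequality, the output policy then gets each sign wrong with probability at least $1/4$, on average over $\nu$.

Let $M\in[0,1]$ be the fraction of wrong signs. The suboptimality equals $2\alpha sHM=8\varepsilon M$. Since $\mathbb E M\ge1/4$, we have $\mathbb P[M>1/8]\ge1/7$. A successful learner therefore needs
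$$n>\frac{ms^2H^2}{704\,\varepsilon^2}=\Omega\Big(\frac{dsH^2}{\varepsilon^2}\Big).\qquad∎$$

**Proof of Theorem 4.5(2).** Take $m=\lfloor(d-1)/2\rfloor$ chains, a good sink that pays $1$ per step, and a bad sink. All other rewards are zero. Let $p=8\varepsilon/H$. An episode starts on each chain with probability $p/m$, and otherwise in the bad sink.

On a chain the learner may continue or exit. Exiting chain $i$ leads to the good sink at one secret layer, and to the bad sink at all others. The secret layers are independent and uniform on $[H']$, where $H'=\lfloor H/2\rfloor$. Indicator features for the $2m$ chain-action pairs and the good sink satisfy Assumption 2.2.

Each episode tests at most one layer of one chain. After $n$ episodes, the output therefore exits a given chain correctly with probability at most $(np/m+1)/H'$. If $n\le mH'/(4p)$, this is at most $1/2$. By Markov's inequality, with probability at least $1/3$ the output then fails on more than a quarter of the chains. In that case it loses more than $pH/8=\varepsilon$. Hence $n>mH'/(4p)=\Omega(dH^2/\varepsilon)$ is necessary. ∎

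**Proof of Theorem 4.6.** Let $A=\lfloor e^{(d-1)/144}\rfloor$. By Hoeffding's inequality and a union bound, there are $A$ normalized sign vectors $v_a\in\mathbb R^{d-1}$ whose pairwise inner products lie in $[-\frac16,\frac16]$. The unit vectors $u_a=(\sqrt{0.4},\sqrt{0.6}\,v_a)$ have pairwise inner products in $[0.3,0.5]$.

*The instance.* A state has a scale $s$, a label $a\in[A]$ and a flag, which is free or locked. The initial state is free with $s=a=1$. A secret action $i$ is uniform on $\{2,\dots,A\}$. An action $c$ produces the following new scale and label:
$$(s',a')=\begin{cases}(0,a)&\text{if }c=a,\\(s\langle u_a,u_c\rangle,\ c)&\text{if }c\ne a\text{ and the state is free},\\(s,a)&\text{if }c\ne a\text{ and the state is locked}.\end{cases}$$
The new state is locked exactly when $a'=i$. Let $\mathcal X_h$ consist of the reachable states. The feature of the state-action pair is $\phi=s'u_{a'}$, and this feature map does not depend on $i$. Only layer $H$ has a reward. It is Bernoulli, with $\psi_H=\phi_H$, $b\equiv0$ and $w^\star=u_i$.

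*Local realizability.* Let $\|w-u_i\|\le1/16$. We claim that at every reachable state,
$$\max_c\phi^\top w=s\langle u_a,u_i\rangle\langle u_i,w\rangle.\tag{9}$$
At a locked state $a=i$, and (9) is immediate. At a free state, action $i$ attains the right side, which is at least $0.3\cdot\frac{15}{16}s=\frac9{32}s$. Every other action gives at most $0.5\cdot\frac9{16}s=\frac9{32}s$.

Apply (9) to $w$ at layer $H$ and to $u_i$ at earlier layers. Backward induction gives $Q_h^\star(\cdot,\cdot;w)=\langle u_i,w\rangle\,\phi^\top u_i$ for $h<H$. So the instance is of type (1).

*Hardness.* The optimal value is at least $0.3$. A trajectory that never plays $i$ has mean reward at most $2^{-H}<0.1$.

Run the learner for $n$ episodes in the system that never locks and always pays zero. These episodes and the trajectory of the output policy use at most $(n+1)H$ actions, independently of $i$. If $i$ is not among them, the true run can be coupled to this run unless a reward of $1$ occurs. So the success probability is at most
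$$\frac{(n+1)H}{A-1}+n2^{-H},$$
which proves (1).

*One random transition.* For (2), remove the reward at layer $H$ and add a layer with two states. The first has $\psi=1$ and $\phi=e_1$, and the second has zero features. Set $w^\star=1$, and move to the first state with probability $\phi_H^\top u_i$.

For $w\ge0$, the optimal values are $w$ times those of the previous instance. For $w<0$, we have $Q_H^\star=w\,\phi_H^\top u_i$, and $Q_h^\star=0$ for $h<H$, because playing the current label sets the scale to zero. So Assumption 2.2 holds for all $w$. The learner's observations are equivalent to those in (1), so the same bound applies, with horizon $H+1$. ∎

# Part III. Auxiliary Results

## G Helper Lemmas

We use two classical facts.

- **Anderson's inequality** (Anderson, 1955). If $K$ is symmetric and convex and $M_1\preceq M_2$, then $\mathcal N(0,M_2)(K)\le\mathcal N(0,M_1)(K)$.
- **Gaussian isoperimetry** (Borell, 1975). If $\gamma$ is a standard Gaussian vector and $\mathbb P[\gamma\in K]\ge\frac12$, then $\mathbb P[\operatorname{dist}(\gamma,K)>y]\le\frac12e^{-y^2/2}$ for all $y\ge0$.

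**Lemma G.1 (Fixed-design ridge error).** *Let $\psi_i\in\mathbb R^k$ be fixed vectors, and let $\eta_i\in[-1,1]$ be independent and centered. Let $\|w^\star\|\le R$, and put*
$$\Sigma=R^{-2}I+\sum_i\psi_i\psi_i^\top,\qquad\xi=\Sigma^{-1}\Big(\sum_i\psi_i\eta_i-R^{-2}w^\star\Big).$$
*Suppose $K$ is closed, symmetric and convex, with $\mathcal N(0,\Sigma^{-1})(K)\ge\frac12$. Then $\mathbb P[\xi\notin10\sqrt{2L}\,K]\le e^{-L}$ for every $L\ge1$.*

**Proof.** Put $s=\sqrt{2L}$ and $K'=\Sigma^{1/2}K$, and let $\gamma$ be a standard Gaussian vector.

The set $K'$ contains the Euclidean ball of radius $1/2$. Otherwise, separation and symmetry would place it in a slab of half-width $1/2$, whose Gaussian measure is at most $1/\sqrt{2\pi}<1/2$. So the gauge $p$ of $K'$ is a seminorm with $p(z)\le2\|z\|$. By isoperimetry,
$$\mathbb P[p(\gamma)>1+2y]\le\tfrac12e^{-y^2/2}.\tag{10}$$

Let $z_i=\Sigma^{-1/2}\psi_i$ and $Z=\sum_i\eta_iz_i$. Let $\gamma_i$ be independent standard normal scalars, and put $c=\mathbb E|2\gamma_i|\ge1$. For every convex Lipschitz function $F$,
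$$\mathbb EF(Z)\le\mathbb EF\Big(\sum_ic\operatorname{sign}(\gamma_i)z_i\Big)\le\mathbb EF\Big(2\sum_i\gamma_iz_i\Big)\le\mathbb EF(2\gamma).$$
The first inequality bounds $F$ by its chord on $[-c,c]$, one variable at a time. The second is Jensen's inequality given the signs. The third is Jensen's inequality after adding an independent Gaussian, which is possible because $\sum_iz_iz_i^\top\preceq I$.

Take $F=(p-2-4s)_+$. By (10),
$$\mathbb EF(2\gamma)=4\int_s^\infty\mathbb P[p(\gamma)>1+2y]\,dy\le2e^{-s^2/2}=2e^{-L}.$$
Markov's inequality gives $\mathbb P[p(Z)>4+4s]\le e^{-L}$. Finally, $\|\Sigma^{-1/2}R^{-2}w^\star\|\le1$. So except with probability $e^{-L}$, we have $p(\Sigma^{1/2}\xi)\le6+4s\le10s$. ∎

**Lemma G.2.** *Let $Z_1,\dots,Z_T\in[0,H]$ be adapted, with conditional means $m_t$. Each of the following holds with probability at least $1-e^{-L}$:*
$$\sum_tm_t\le2\sum_tZ_t+2HL,\qquad\sum_tZ_t\le2\sum_tm_t+HL.$$

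**Proof.** On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. So $\exp(\sum_t(m_t/2-Z_t)/H)$ and $\exp(\sum_t(Z_t-2m_t)/H)$ both have expectation at most one. Apply Markov's inequality. ∎
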